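# Quadrature Thresholds for Iterative Polynomial Chaos in One Random Dimension, Application to Bayesian Inference with Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative generalized Polynomial Chaos (i-gPC) refines a polynomial surrogate by projecting the model onto polynomials of the surrogate itself. Every step reuses the quadrature nodes of the first. We ask how many nodes this requires, for one uniform parameter, an $N$-point Gauss–Legendre rule and degree $Q$ at each step.

We first treat a class of piecewise $C^2$ responses that includes every monotone response with a single jump next to a non-constant piece. Standard gPC converges with $N>2Q+2$, but the second iterate needs $N$ of order $Q^2$. If $N>Q^2$, its $L^2$ error is $O(Q^{-1/2})$. If $N/Q\to\infty$ and $N=o(Q^2)$, its error is $e^{(\beta+o(1))Q}$, where $\beta>0$ is the maximum of an explicit Green function. For one Gaussian observation, the Kullback–Leibler divergence of the posterior is then $e^{(2\beta+o(1))Q}$. No fixed number of further iterations removes this growth.

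We then treat analytic responses with positive derivative and an exact geometric gPC rate. For $N/Q\to\lambda>1$, we find the sharp value of $\lambda$ below which the second iterate is exponentially less accurate than the first.

**AMS subject classifications:** 41A10, 41A25, 65D32, 62F15

**Key words:** Bayesian inference, iterative generalized Polynomial Chaos, Gauss quadrature, Runge phenomenon, Green function.

## 1 Introduction

Sampling a Bayesian posterior takes many evaluations of the forward model, which is therefore often replaced by a generalized Polynomial Chaos (gPC) surrogate [7]. For conservation laws, the response at a sensor can jump as the parameter varies, and the surrogate then oscillates. Poëtte and Lucor [11] introduced i-gPC to reduce these oscillations, and Birolleau, Poëtte and Lucor [3] applied it to Bayesian inference. The method is attractive because it is pure post-processing: all its integrals are computed on the grid already used for gPC.

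With exact integration, the error cannot increase from one iteration to the next [11]. Finite integration is studied in [10], which gives conditions for a gain at each step and distinguishes two regimes according to the balance of aliasing and truncation errors. These works lead to a question which, to our knowledge, has not been answered: *how fast must the number of nodes grow with the degree for the reuse of the grid to be safe?*

An obvious sufficient condition is that the rule integrate the square of the composite polynomial exactly. For the second iterate this takes about $Q^2$ nodes. We prove that this order is necessary for a class of shocks with non-constant states, and we find the exact exponential rate of divergence when $Q\ll N\ll Q^2$. The class contains one of the gas dynamics responses of [3]. For analytic monotone responses with an exact geometric gPC rate, we obtain a linear threshold with a sharp constant.

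The instability of polynomial fitting on poorly placed nodes is classical. We refer to Coppersmith and Rivlin [5], Beckermann and Saff [2], Platte, Trefethen and Kuijlaars [9], and Adcock, Platte and Shadrin [1]. These results concern prescribed nodes and worst-case data. In i-gPC, the nodes and the data come from the same fixed response, so a large condition number does not show that the output is inaccurate. Our main task is to prove that the unstable modes are excited at every large degree. From this literature we borrow the device of placing zeros on sparse nodes. Our use of the two-constants theorem follows the classical theory of maximal convergence [15].

Sections 2 and 3 fix the inverse problem and the algorithm. Section 4 states and proves the results, and Section 5 evaluates the constants on examples.

## 2 The statistical inverse problem

The parameter $\theta$ has the uniform prior on $[-1,1]$, and $\|\cdot\|$ is the norm of $L^2(d\theta/2)$. We observe $m_{\rm obs}=u(\theta)+\varepsilon$, where $u$ is bounded and $\varepsilon\sim\mathcal N(0,\sigma^2)$. Both $m_{\rm obs}$ and $\sigma$ are fixed. Put
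$$\Phi=\frac{(m_{\rm obs}-u)^2}{2\sigma^2},\qquad \gamma=\frac12\int_{-1}^1e^{-\Phi}d\theta,\qquad \pi_{\rm post}=\frac{e^{-\Phi}}{2\gamma}.$$
The density $\pi_{\rm post}$ is bounded above and away from zero. Replacing $u$ by a surrogate defines $\tilde\Phi$, $\tilde\gamma$ and $\tilde\pi_{\rm post}$. The Kullback–Leibler divergence is
$$D_{\rm KL}(\pi_{\rm post}\|\tilde\pi_{\rm post})=\mathbb E_{\rm post}[\tilde\Phi-\Phi]+\log(\tilde\gamma/\gamma).\tag{2.1}$$

## 3 Spectral surrogates on a fixed grid

### 3.1 The gPC step

Let $(\theta_l,w_l)_{l\le N}$ be the Gauss–Legendre rule, normalized by $\sum w_l=1$. It defines $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$. Let $\phi_k$ be the orthonormal Legendre polynomials, and let $S_Qu$ be the exact projection of $u$ onto degree at most $Q$. For $Q<N$, the gPC surrogate is
$$Z_1=\sum_{k\le Q}\langle u,\phi_k\rangle_N\,\phi_k .$$

### 3.2 The i-gPC steps

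Fix $R\ge1$. In [3, (3.3)–(3.4)], the moments of the current surrogate and the new coefficients are both computed with the original rule. This amounts to
$$Z_{m+1}=p_m(Z_m),\qquad p_m\in\operatorname*{argmin}_{\deg p\le R}\|u-p(Z_m)\|_N .$$
If there are several minimizers, any one may be taken. The error $\|u-Z_m\|_N$ is non-increasing, and $\deg Z_m\le QR^{m-1}$. We write $D_m$ for the divergence (2.1) associated with $Z_m$.

For the second step, put
$$z_l=Z_1(\theta_l),\qquad r_l=u(\theta_l)-z_l,\qquad h(z)=p_1(z)-z,\qquad s_l=r_l-h(z_l).$$
Then $Z_2=Z_1+h(Z_1)$, and
$$\sum_lw_ls_lq(z_l)=0\qquad\text{whenever }\deg q\le R.\tag{3.1}$$
The discrete norms of $(h(z_l))$ and $(s_l)$ are at most $\|r\|_N$. Define $\mathcal C(z)=\sum_l w_ls_l/(z-z_l)$. Applying (3.1) to the divided difference of $q$ gives
$$q(z)\,\mathcal C(z)=\sum_l\frac{w_ls_lq(z_l)}{z-z_l}\qquad(\deg q\le R).\tag{3.2}$$

## 4 Convergence and divergence of the surrogate and the posterior

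We call $u$ *piecewise $C^2$* if finitely many break points $a_j\in(-1,1)$ cut $[-1,1]$ into pieces, on the closure of each of which $u$ has a $C^2$ extension. At $a_j$, the function takes one of its limits $u_j^\pm$. We begin with the elementary sufficient condition.

**Proposition 4.1.** *Let $u$ be piecewise $C^2$. If $N>2Q+2$ and $N>QR^{m-1}$, then*
$$\|u-Z_m\|\le CQ^{-1/2},\qquad D_m\le C/Q,$$
*with $C$ independent of $Q,R,N,m$.*

Let $K$ be the union of the closed images of the non-constant pieces. Let $g_K$ be the Green function of $\hat{\mathbb C}\setminus K$ with pole at infinity, extended by zero on $K$. Define the Gibbs profiles
$$\Psi_j(t)=\frac{u_j^++u_j^-}{2}+\frac{u_j^+-u_j^-}{\pi}\int_0^t\frac{\sin x}{x}\,dx .$$
At a jump, let $\Gamma_j=\Psi_j(\mathbb R)$. This is the segment between $u_j^-$ and $u_j^+$, extended at each end by about $8.95\%$ of its length. Let $\Gamma$ be the union of the $\Gamma_j$.

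**Definition 4.1.** A piecewise $C^2$ response is *admissible* if

1. some open interval of $K$ lies in one $\Gamma_j$ and meets no other;
2. $\Gamma\not\subset K$.

For such a response, we set $\beta=\max_\Gamma g_K>0$.

A monotone piecewise $C^2$ response with one jump is admissible as soon as a piece adjacent to the jump is non-constant. Piecewise constant responses are not admissible.

**Proposition 4.2 (main result).** *Let $u$ be admissible, and let $Q\to\infty$ with*
$$\log Q=o(R),\qquad R=O(Q),\qquad Q=o(N),\qquad N=o(QR).\tag{4.1}$$
*Then*
$$\boxed{\ \frac1R\log\|u-Z_2\|\to\beta,\qquad \frac1R\log D_2\to2\beta.\ }$$
*If $m\ge2$ and $m\log R=o(R)$, then*
$$\liminf\frac1R\log\|u-Z_m\|\ge\beta,\qquad \liminf\frac1R\log D_m\ge2\beta .$$

In particular, for $R=Q$ there are $c,C>0$ such that $\|u-Z_2\|\ge e^{\beta Q/2}$ whenever $CQ\le N\le cQ^2$. Otherwise, counterexamples with $C\to\infty$ and $c\to0$ would form a sequence satisfying (4.1). By Proposition 4.1, the order $Q^2$ is optimal.

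We now turn to analytic responses with $u'>0$. The algorithm commutes with affine changes of the output, so we normalize $u(\pm1)=\pm1$. Set
$$\kappa(\theta)=u'(\theta)\sqrt{\frac{1-\theta^2}{1-u(\theta)^2}},\qquad\kappa_*=\sup_{(-1,1)}\kappa .$$
The function $\kappa$ is the derivative of $\arccos u$ with respect to $\arccos\theta$. Its mean in this angle is $1$, so $\inf\kappa<1<\kappa_*$ unless $u$ is affine.

**Proposition 4.3.** *Let $u$ be analytic near $[-1,1]$, with $u'>0$ on $[-1,1]$. Assume $\|u-S_Qu\|^{1/Q}\to1/\rho$ with $1<\rho<\infty$. Let $R=Q$ and $N/Q\to\lambda\in(1,\infty)$. Then $\|u-Z_1\|^{1/Q}\to1/\rho$, and*
$$\boxed{\begin{aligned}\lambda>\kappa_*&\ \Longrightarrow\ \limsup\|u-Z_2\|^{1/Q}\le1/\rho,\\ \lambda<\kappa_*&\ \Longrightarrow\ \liminf\|u-Z_2\|^{1/Q}>1/\rho.\end{aligned}}$$

### 4.1 Classical tools

The positive constants $c,C$ may change from line to line. They do not depend on $Q,R,N,m$. We write $\omega$ for the arcsine distribution on $[-1,1]$.

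**Legendre polynomials** [13]. The angles $\arccos\theta_l$, together with $0$ and $\pi$, have consecutive gaps between $c/N$ and $\pi/N$. The weights satisfy $cN^{-2}\le w_l\le C/N$, and $w_l\asymp1/N$ on compact subsets of $(-1,1)$. Moreover,
$$\phi_k(x)^2\le C\min\{k+1,(1-x^2)^{-1/2}\},\qquad\Big|\int_a^1\phi_k\Big|\le C/k\quad(k\ge1).$$
For bounded $u$, the equiconvergence theorem [13, Theorem 9.1.2] applies. It states that $S_Qu(\cos\varphi)$ differs by $o(1)$ from $(\sin\varphi)^{-1/2}$ times the $Q$-th cosine sum of $(\sin\varphi)^{1/2}u(\cos\varphi)$, locally uniformly in $(0,\pi)$.

**One-sided approximation** [8, Chapter 1]. Let $H$ be the indicator of $(a,1]$ or $[a,1]$. Selberg's construction gives polynomials $P_\pm$ of degree at most $N$ such that $P_-\le H\le P_+$ on $[-1,1]$ and $\int(P_+-P_-)\,d\omega\le C/N$.

**Polynomial inequalities** [4]. Let $P$ be real, of degree at most $n$, with $\|P\|_\infty$ taken on $[-1,1]$.

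- Markov and Bernstein: $|P'(x)|\le\min\{n^2,n(1-x^2)^{-1/2}\}\|P\|_\infty$.
- Nikolskii: $\|P\|_\infty\le(n+1)\|P\|$.
- Remez: if $|P|\le1$ outside a set of measure $t\le1$, then $\|P\|_\infty\le e^{Cn\sqrt t}$.
- Riesz: if a real trigonometric polynomial $\mathcal T$ of degree $n$ has maximal modulus at $\varphi_0$, then $|\mathcal T(\varphi)|\ge|\mathcal T(\varphi_0)|\cos n(\varphi-\varphi_0)$ for $|\varphi-\varphi_0|\le\pi/(2n)$.

**Potential theory** [12, 15]. Let $E$ be a finite union of non-degenerate compact intervals.

- Bernstein–Walsh: $|P|\le e^{ng_E}\max_E|P|$ on $\mathbb C$.
- The Fekete polynomials $f_n$, normalized by $\max_E|f_n|=1$, satisfy $n^{-1}\log|f_n|\to g_E$ locally uniformly off $E$.
- Two constants: let $v_n$ be subharmonic on a domain $\Omega$, with $\sup_\Omega v_n\le o(1)$ and $v_n\le-\eta<0$ on a fixed segment in $\Omega$. On each compact subset of $\Omega$, we then have $v_n\le-\eta'<0$ for large $n$.

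### 4.2 Proof of Proposition 4.1

Let $\delta(\theta)$ be the distance from $\theta$ to the break points, truncated at $1$.

**Lemma 4.1.** *Let $u$ be piecewise $C^2$ and $N>2Q+2$.*

*(a) On compact subsets of $(-1,1)$, $|Z_1-u|\le C\min\{1,(Q\delta)^{-1}\}$. Outside any fixed neighborhood of the break points, $|Z_1-u|\le CQ^{-1/2}$.*

*(b) If $Q\to\infty$ and $N/Q\to\infty$, then $Z_1\big(a_j+t\sqrt{1-a_j^2}/Q\big)\to\Psi_j(t)$ in $C^1_{\rm loc}(\mathbb R)$.*

*(c) Let $I$ be a compact interval in the interior of the image of a piece. For large $Q$, every subinterval of $I$ of length $\ell\ge C/N$ contains nodes $z_l$ of total weight at least $c\ell$.*

*Proof.* Take $H$ and $P_\pm$ as in Section 4.1, and $k\le Q+1$. The rule integrates $P_-\phi_k$ and $(P_+-P_-)(1+\phi_k^2)$ exactly. Hence
$$|\langle H,\phi_k\rangle_N-\langle H,\phi_k\rangle|\le\int_{-1}^1(P_+-P_-)(1+\phi_k^2)\,d\theta\le C/N .$$
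By superposition, every $v$ of bounded variation satisfies
$$|\langle v,\phi_k\rangle_N-\langle v,\phi_k\rangle|\le C\operatorname{Var}(v)/N.\tag{4.2}$$
In particular, $|\langle v,\phi_k\rangle_N|\le C\operatorname{Var}(v)/Q$ for $k=Q,Q+1$.

The divided difference $v_x(\theta)=(u(\theta)-u(x))/(\theta-x)$ has variation at most $C/\delta(x)$. The Christoffel–Darboux formula therefore gives
$$|Z_1(x)-u(x)|\le\frac{C}{Q\delta(x)}\big(|\phi_Q(x)|+|\phi_{Q+1}(x)|\big).$$
By (4.2), we also have $|Z_1-S_Qu|\le CQ/N$ on compact subsets of $(-1,1)$. Fourier sums of a function of bounded variation are uniformly bounded, and they have the sine-integral profile at a jump. Equiconvergence thus completes the proof of (a), and gives (b) in $C^0_{\rm loc}$. Bernstein's inequality gives $|Z_1''|\le CQ^2$ near $a_j$, which yields the $C^1$ convergence.

For (c), work on a compact subinterval of an open piece. Jackson's theorem provides $P$ of degree at most $Q$ with $|P-u|+|P'-u'|\le C/Q$. By (a) and Bernstein's inequality applied to $Z_1-P$, the derivative $Z_1'$ is bounded on any smaller interval. We may choose that interval so that its image under $u$ contains $I$ in its interior. The preimage under $Z_1$ of a subinterval of length $\ell$ then contains an interval of length $c\ell$. This proves (c). ∎

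*Proof of Proposition 4.1.* Part (a) gives $\|u-Z_1\|+\|u-Z_1\|_N\le CQ^{-1/2}$. Since $\deg(Z_m-Z_1)<N$,
$$\|Z_m-Z_1\|=\|Z_m-Z_1\|_N\le2\|u-Z_1\|_N .$$
This proves the first bound.

Put $\psi=\tilde\Phi-\Phi$. Then $\psi\ge-C$ and $|\psi|\le C(|u-Z_m|+|u-Z_m|^2)$. By (2.1) and $\log x\le x-1$,
$$D_m\le\mathbb E_{\rm post}[e^{-\psi}-1+\psi]\le C\,\mathbb E_{\rm post}\min\{\psi^2,|\psi|\}\le C\|u-Z_m\|^2.\qquad∎$$

The quadratic bound in the last line is known [3, 16]. We gave a direct argument because Corollary 4.1 of [3] does not hold for densities.

### 4.3 Proof of Proposition 4.2

Throughout this subsection, $u$ is admissible and (4.1) holds. In particular, $N=e^{o(R)}$ and $R=o(N)$.

Every value of a constant piece belongs to $K\cup\Gamma$. By Lemma 4.1, the range $Z_1([-1,1])$ therefore lies in any given neighborhood of $K\cup\Gamma$ for large $Q$. It also contains any given compact interval interior to some $\Gamma_j$. Fix $L\ge1$ such that $[-L+1,L-1]$ contains $K\cup\Gamma$.

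**Lemma 4.2.** *We have $|h|\le e^{o(R)}$ on $K$ and at all nodes $z_l$. Consequently, $|h|\le e^{R(g_K+o(1))}$ uniformly on $\mathbb C$.*

*Proof.* The lower bound on the weights gives $B:=\max_l|h(z_l)|\le CN$. The real set $\{|h|>B\}$ has at most $R+1$ components and contains no node. By Lemma 4.1(c), it meets each interval $I$ of that lemma in a set of measure $O(R/N)$. Its measure in the image of any non-constant piece is therefore $o(1)$. Apply the Remez inequality on each such image, and then the Bernstein–Walsh inequality. ∎

**Lemma 4.3.** *Uniformly on $|z|=2L$, we have $|\mathcal C(z)|\le e^{-R(g_K(z)-o(1))}$.*

*Proof.* For $0<\eta<1$, let $E_\eta$ be the closed real $\eta$-neighborhood of the range of $u$. By Lemma 4.1(a), only $n_0=O(N/Q)=o(R)$ nodes $z_l$ lie outside $E_\eta$. Using the Fekete polynomials of $E_\eta$, set
$$q(z)=f_{R-n_0}(z)\prod_{z_l\notin E_\eta}(z-z_l).$$
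Then $|q|\le(2L)^{n_0}$ at every node, while $|q|\ge e^{R(g_{E_\eta}-o(1))}$ on the circle. Identity (3.2) gives the claim with $g_{E_\eta}$ in place of $g_K$. As $\eta\downarrow0$, the sets $E_\eta$ decrease to the union of $K$ and a finite set. Finite sets are polar, so $g_{E_\eta}\to g_K$ uniformly on the circle. ∎

The next lemma shows that $h$ attains the growth allowed by Lemma 4.2. The cause is that the Gibbs profile places isolated nodes with residuals of order one among densely packed nodes with residuals of order $1/Q$.

**Lemma 4.4.** *There is no $\eta>0$ such that $|h|\le e^{R(g_K-\eta)}$ on $|z|=2L$ along a subsequence.*

*Proof.* Suppose that there is. Cauchy's formula and Lemma 4.3 give, for large $Q$ and every polynomial $f$,
$$\Big|\sum_lw_ls_lh(z_l)f(z_l)\Big|=\Big|\frac1{2\pi i}\oint_{|z|=2L}\mathcal C\,h\,f\,dz\Big|\le e^{-\eta R/2}\max_{|z|=2L}|f|.\tag{4.3}$$
Call a quantity *negligible* if it is $O(e^{-cR})$. Negligible quantities are $o(N^{-p})$ for every $p$.

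*Step 1: two kinds of nodes.* Take the open interval and the index $j$ of Definition 4.1. Consider the set formed by

- the values of $u$ at the ends of the pieces and the critical values of $u$;
- the critical values of $\Psi_j$ and the midpoint $\Psi_j(0)$.

This set is compact, and it has measure zero by Sard's theorem. Within the open interval, choose a compact interval $V^+$ that avoids it. Let $V$ be a compact interval in the interior of $V^+$.

The set $u^{-1}(V^+)$ is a finite union of compact intervals inside the open pieces, on which $|u'|\ge c$. The set $\Psi_j^{-1}(V^+)$ consists of $k\ge1$ compact intervals, which we call branches. Each branch is mapped diffeomorphically onto $V^+$, and all lie on the same side of $0$.

Fix a large $T$. By Lemma 4.1, for large $Q$ the nodes with $z_l\in V$ are of two kinds.

- *Regular nodes* have $Q\delta(\theta_l)>T$. For them $u(\theta_l)\in V^+$, and hence $|r_l|\le C/Q$. Those with $z_l$ in a given interval of length $1/R$ have total weight at most $C(1/R+1/Q)\le C/R$.
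- *Shock nodes* have $Q\delta(\theta_l)\le T$. They lie near $a_j$, with rescaled position in one of the $k$ branches. Along a branch, consecutive $z_l$ are at distance $\asymp Q/N$, and $w_l\asymp1/N$. Moreover $r_l=u_j^\pm-z_l+o(1)$, with the same choice of $\pm$ for all of them. Thus these residuals have a common sign, and $|r_l|\asymp1$.

Choose a shock node $z_*$ tending to the midpoint of $V$. Put $\zeta=R(z-z_*)$ and $\zeta_l=R(z_l-z_*)$. Along each branch, the $\zeta_l$ are separated by $cQR/N\to\infty$.

After passing to a subsequence, the shock nodes split into two groups. At most $k$ *near* nodes, including $z_*$, have bounded $\zeta_l$. The remaining *far* nodes satisfy $\min|\zeta_l|\to\infty$. We obtain
$$\sum_{\rm regular}\frac{w_l}{(1+|\zeta_l|)^2}\le\frac CR,\qquad\sum_{\rm far}\frac{w_l}{(1+|\zeta_l|)^2}=o(1/N).\tag{4.4}$$

*Step 2: test polynomials.* Let $x=(z-z_*)/(2L)$, and let $n\sim\epsilon R$ be odd. With $T_n$ the Chebyshev polynomial, define
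$$F(z)=\Big(\frac{T_n(x)}{nx}\Big)^{k+2}(1-x^2)^n,\qquad G(z)=F(z)\prod_{\rm near}(\zeta-\zeta_l).$$
Fix $\epsilon>0$ so small that $2\deg G\le R$ and $|G|^2\le e^{\eta R/4}$ on the circle, for large $Q$.

We have $|F(z_*)|=1$. Since $|T_n(x)|\le\min\{1,n|x|\}$ on $[-1,1]$,
$$|F|+|G|\le C(1+|\zeta|)^{-2}\qquad\text{on }[-L,L].$$
Let $V'$ be the middle half of $V$. Both $F$ and $G$ are negligible on $[-L,L]\setminus V'$. By Lemma 4.2, $hF$ and $hG$ are negligible on $V\setminus V'$ and at all nodes outside $V'$.

Put $M_F=\max_V|hF|$ and $M_G=\max_V|hG|$. Each maximum is either negligible or attained in $V'$. In the second case, Bernstein's inequality shows that half the maximum is exceeded on an interval of length $c/R$. Such an interval carries weight at least $c/R$, by Lemma 4.1(c). On it, the monic product $G/F$ also reaches a modulus of at least $c$. Hence, up to negligible terms,
$$M_G^2\le CR\sum_lw_l(hG)(z_l)^2,\qquad M_F\le CM_G.\tag{4.5}$$

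*Step 3: $h$ is small near $z_*$.* Apply (4.3) with $f=G^2$. Up to negligible terms,
$$\sum_lw_l(hG)(z_l)^2=\sum_lw_lr_l(hG^2)(z_l)\le M_G\sum_{z_l\in V}w_l|r_lG(z_l)| .$$
In the last sum, the near nodes contribute zero. By (4.4), the far nodes contribute $o(1/N)$ and the regular nodes contribute $O(1/(QR))=o(1/N)$. Combining this with (4.5), we get $M_G=o(R/N)$, and then $M_F=o(R/N)$.

*Step 4: contradiction.* Since $\deg F^2\le R$, orthogonality (3.1) gives
$$\sum_lw_lr_lF(z_l)^2=\sum_lw_lh(z_l)F(z_l)^2 .$$
Up to negligible terms, the right side has modulus at most
$$M_F\sum_{z_l\in V}w_l|F(z_l)|\le CM_F/R=o(1/N).$$
On the left, the regular nodes contribute $O(1/(QR))=o(1/N)$, and the nodes outside $V$ are negligible. The shock terms have a common sign, and the term at $z_*$ has modulus at least $c/N$. This is a contradiction. ∎

*Proof of Proposition 4.2.* Lemma 4.2 and the location of $Z_1([-1,1])$ give $\|Z_2\|_\infty\le e^{R(\beta+o(1))}$.

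For the lower bound, fix a small $\eta>0$. Choose a compact interval $\Delta$, interior to some $\Gamma_i$, on which $g_K\ge\beta-\eta>0$. Suppose that $\max_\Delta|h|\le e^{R(\beta-2\eta)}$ along a subsequence. The function $R^{-1}\log|h|-g_K$ is subharmonic on $\hat{\mathbb C}\setminus K$, because $\deg h\le R$. It is at most $o(1)$ everywhere and at most $-\eta$ on $\Delta$. The two-constants theorem then contradicts Lemma 4.4.

Since $\Delta\subset Z_1([-1,1])$ for large $Q$, it follows that $\|Z_2\|_\infty=e^{R(\beta+o(1))}$. Nikolskii's inequality and $\deg Z_2=e^{o(R)}$ give the same asymptotics for $\|u-Z_2\|$.

Now consider later iterates. On the nodes, $Z_{m+1}$ is the projection of $u$ onto a space containing $1$ and $Z_m$. Its discrete variance is therefore at least that of $Z_m$, which is positive. Consequently, $\max|p_m'|\ge1$ on the interval $Z_m([-1,1])$. Writing $\operatorname{osc}=\max-\min$ on $[-1,1]$, Markov's inequality gives
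$$\operatorname{osc}Z_{m+1}\ge R^{-2}\operatorname{osc}Z_m .$$
Because $\|Z_m\|_N\le\|u\|_\infty$, every $Z_m$ has modulus at most $\|u\|_\infty$ at some node. In particular, $\operatorname{osc}Z_2=e^{R(\beta+o(1))}$. If $m\log R=o(R)$, then $d:=QR^{m-1}=e^{o(R)}$, and Nikolskii's inequality gives $\|Z_m\|\ge e^{R(\beta-o(1))}$.

Finally, $\|Z_m'\|_\infty\le(d+1)^3\|Z_m\|$. Considering an interval around the node just mentioned, we find
$$1\ge\tilde\gamma\ge\frac{c}{(d+1)^3\|Z_m\|}.$$
In (2.1), the term $\mathbb E_{\rm post}\tilde\Phi\asymp\|Z_m\|^2$ therefore dominates all the others. Hence $D_m\asymp\|Z_m\|^2$, which completes the proof. ∎

### 4.4 Proof of Proposition 4.3

Write $g=g_{[-1,1]}$. By Bernstein's theorem on analytic approximation, $u$ is analytic in $\{g<\log\rho\}$, and $|u-S_Qu|\le\rho^{-Q}e^{Q(g+o(1))}$ locally uniformly there.

The polynomial $Z_1-S_Qu$ is the discrete projection of $u-S_Qu$, so $\|Z_1-S_Qu\|\le\|u-S_Qu\|_\infty$. By the Nikolskii and Bernstein–Walsh inequalities, $u-Z_1$ obeys the same bound as $u-S_Qu$. Since $\|u-Z_1\|\ge\|u-S_Qu\|$, this gives the rate of $Z_1$.

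From now on, multiply $r_l$, $h$, $s_l$ and $\mathcal C$ by $\rho^Q$, and put
$$r=\rho^Q(u-Z_1),\qquad s=r-h\circ Z_1 .$$
Then $|r|\le e^{Q(g+o(1))}$ and $u-Z_2=\rho^{-Q}s$. The convergence $Z_1\to u$ is exponentially fast near $[-1,1]$. For large $Q$, the function $Z_1$ is therefore increasing on $[-1,1]$, and all $z_l$ lie in $(-1,1)$. By Markov's inequality, $\|h\circ Z_1\|_\infty\asymp\|h\|_\infty$.

**The case $\lambda>\kappa_*$.** This is an argument of Ehlich–Zeller type [6]. The angles $\arccos z_l$ have gaps at most $(\kappa_*+o(1))\pi/N$. The extreme ones lie within $C_0/Q$ of $0$ and $\pi$.

Fix an integer $k>e^2C_0$, and let $\mathcal T(\varphi)=h(\cos\varphi)\sin^k\varphi$. The Bernstein–Walsh inequality for the interval $\{\cos\varphi:\sin\varphi\ge k/Q\}$ gives
$$\max|\mathcal T|\ge(k/Q)^ke^{-2k}\|h\|_\infty .$$
Outside the extreme nodes, $|\mathcal T|\le(C_0/Q)^k\|h\|_\infty$, so the maximum is attained between them. Since $\kappa_*<\lambda$, Riesz's inequality gives $\max|\mathcal T|\le C\max_l|h(z_l)|\le e^{o(Q)}$. Hence $\|h\|_\infty\le e^{o(Q)}$, as required.

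**The case $\lambda<\kappa_*$.** Suppose that $\|u-Z_2\|\le\rho^{-Q}e^{o(Q)}$ along a subsequence. The Nikolskii and Bernstein–Walsh inequalities then give
$$|h|\le e^{Q(g+o(1))}.\tag{4.6}$$

*Step 1: extra decay of $\mathcal C$.* The measures $Q^{-1}\sum_l\delta_{z_l}$ converge to a measure $\nu$ whose density with respect to $\omega$, at the point $u(\theta)$, is $\lambda/\kappa(\theta)$. Choose $\epsilon>0$ and an open interval $J\Subset(-1,1)$ on which $\nu\le(1-\epsilon)\omega$. Let $E=[-1,1]\setminus J$, with equilibrium measure $\omega_E$. Put
$$\mu=(1-\epsilon)\omega+\epsilon\,\omega_E,\qquad g^*=(1-\epsilon)g+\epsilon g_E .$$

Since $\mu\ge\nu|_J$, we can complete the nodes in $J$ to $Q$ points of $[-1,1]$ with limit distribution $\mu$. Let $q$ have these zeros. After normalization, $Q^{-1}\log|q|\to g^*$ locally uniformly off $[-1,1]$. Upper semicontinuity of the logarithmic kernel gives $\max_E|q|\le e^{o(Q)}$. Thus $|q|\le e^{o(Q)}$ at all nodes, and (3.2) yields
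$$|\mathcal C|\le e^{-Q(g^*-o(1))}\qquad\text{locally uniformly off }[-1,1].\tag{4.7}$$

*Step 2: cancellation of poles.* Choose $\theta_0\in(-1,1)$ in the closure of $\{\kappa<1\}$ with $\kappa(\theta_0)=1$. Put $b=(1-\theta_0^2)^{-1/2}$ and $y=\operatorname{Im}\theta$. As $\theta\to\theta_0$, both $g(\theta)$ and $g(u(\theta))$ equal $(b+o(1))|y|$.

The function $g_E-g$ is positive and harmonic off $[-1,1]$. By Hopf's lemma, it is at least $c|\operatorname{Im}z|$ near $u(\theta_0)$. We can therefore choose $\tau>0$ with $2\lambda(1-\tau)\ge2+3\tau$, and a disc $U$ centered at $\theta_0$, such that on $U$
$$(1-\tau)b|y|\le g,\qquad\max\{g,g\circ u\}\le(1+\tau)b|y|,\qquad g^*\circ u\ge(1+2\tau)b|y| .$$
After shrinking $U$, the function $Z_1$ is univalent there for large $Q$, with $|\operatorname{Im}Z_1|\ge c|y|$.

Let
$$W_N(\theta)=\sum_l\frac{w_l}{\theta-\theta_l},\qquad W(\theta)=\frac12\int_{-1}^1\frac{dt}{\theta-t}.$$
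Exactness of the rule and Bernstein's theorem give $|W-W_N|\le e^{-2N(g-o(1))}$ locally uniformly off $[-1,1]$. Let $W_+$ be the continuation of $W$ to $U$ from the upper half-plane, so that $W_+=W-i\pi$ for $y<0$. The function
$$A=Z_1'\cdot(\mathcal C\circ Z_1)+s\,(W_+-W_N)$$
is analytic in $U$, because the residues $\pm w_ls_l$ cancel at each $\theta_l$. By (4.6) and (4.7),
$$\limsup\frac1Q\log|A|\le\begin{cases}-(1+2\tau)b\,y,&y>0,\\ (1+\tau)b\,|y|,&y<0.\end{cases}$$
This bound has negative mean on circles centered at $\theta_0$. We also have $|A|\le e^{CQ}/|y|$, so the reverse Fatou lemma applies on such circles. The Poisson inequality for $\log|A|$ then gives $|A|\le e^{-cQ}$ on a smaller disc $U'$ centered at $\theta_0$.

*Step 3: contradiction.* On compact subsets of the lower half of $U'$, we have $W_+-W_N\to-i\pi$, while $A$ and $\mathcal C\circ Z_1$ tend to zero. Hence $s\to0$ there.

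The disc $U'$ contains a real point where $\kappa<1$. Just below this point there is a closed disc on which $g\circ u<g$. On that disc, (4.6) gives
$$|r|\le|s|+|h\circ Z_1|\le e^{Q(g-\eta)}$$
for some $\eta>0$.

Apply the two-constants theorem to $Q^{-1}\log|r|-g$ on an annulus $\{0<g<\ell\}$ containing that disc, with $\ell<\log\rho$. We obtain $|r|\le e^{Q(\ell/2-\eta')}$ on the ellipse $\{g=\ell/2\}$. By Bernstein's theorem, $r$ is then within $Ce^{-\eta'Q}$ of a polynomial of degree $Q$ on $[-1,1]$. But its $L^2$ distance from these polynomials is $\rho^Q\|u-S_Qu\|=e^{o(Q)}$. This contradiction completes the proof. ∎

## 5 Examples

The values below are evaluations of the formulas of Section 4, not simulations. For an interval $K$ with center $z_0$ and half-length $\ell$, we use $g_K(z)=\operatorname{arccosh}(|z-z_0|/\ell)$ at real points outside $K$.

### 5.1 Two elementary responses

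Let $u(\theta)=\theta+\operatorname{sign}\theta$, with $u(0)=1$. Then $K=[-2,-1]\cup[1,2]$, and $\beta=g_K(0)=\frac12\log3$. Under (4.1), the gPC error is $O(Q^{-1/2})$, whereas the second iterate has error $3^{R/2+o(R)}$.

For $u(\theta)=1/(a-\theta)$ with $a>1$, normalization gives
$$\rho=a+\sqrt{a^2-1},\qquad\kappa_*=\sqrt{\frac{a+1}{a-1}}.$$
At $a=5/4$, gPC has rate $2^{-Q}$. The second iterate retains this rate if $\lambda>3$ and loses it if $1<\lambda<3$.

### 5.2 A triangular wave for the Burgers equation

Take the initial condition $x\mathbf 1_{[0,1]}(x)$, translated by $-\theta$, and observe the entropy solution at $x=2$, $t=3$. The response is $(2+\theta)/4$ for $\theta<0$ and $0$ for $\theta>0$. Here $K=[1/4,1/2]$ and $\Gamma\approx[-0.045,0.545]$. The response is admissible, with $e^\beta\approx6.56$.

### 5.3 The Riemann problem for the Euler equations

Consider the shock tube of [3, Section 5.3] with adiabatic exponent $1.4$. Observe the density at $x=1.01$ and $t=0.14/3$. As the interface varies over $[0.95,1.05]$, the exact solution [14] consists of part of the rarefaction fan, a plateau at $0.426$, and a contact discontinuity down to a plateau at $0.266$. Thus
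$$K\approx[0.426,0.790],\qquad\Gamma\approx[0.251,0.441].$$
The overshoot at the contact enters the range of the fan. The response is therefore admissible, with $e^\beta\approx3.65$. The posteriors displayed in [3] use degree $7$, so they do not conflict with this asymptotic statement.

## 6 Conclusions

For admissible shocks and equal degrees $Q$, the second i-gPC iterate needs order $Q^2$ Gauss nodes, where gPC needs order $Q$. In the range $Q\ll N\ll Q^2$, both the surrogate error and the Kullback–Leibler divergence grow exponentially, at rates given by a Green function. The error on the nodes never increases, so monitoring it does not reveal the failure. For the analytic responses of Proposition 4.3, the threshold is $N/Q=\kappa_*$.

The failure can be avoided without further model runs. One may interpolate $u$ at the $N$ nodes and run i-gPC on the interpolant with exact integration. The first iterate is unchanged, and monotonicity of the error gives $\|u-Z_m\|\le\|u-Z_1\|+2\|u-Z_1\|_N$ for every $m$.

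Our lower bounds do not cover piecewise constant responses or several random dimensions. We have not determined the sharp constant in the quadratic threshold, nor whether the order $QR^{m-1}$ is necessary for $m\ge3$.
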